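# Exact Means of Random Walks under Dynamic Time Warping: A Limit Law and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brill et al. computed exact means under dynamic time warping and used Gaussian random walks to study them experimentally. We analyze this benchmark for a fixed number $k\ge2$ of independent walks whose length $n$ tends to infinity. The optimal cost divided by $n^{3/2}$ converges in distribution to a positive functional of $k$ Brownian motions. For two walks, the average along *every* warping path has cost of order $n^2$. Thus the multiple alignment approach loses a factor of order $\sqrt n$, however the alignment is chosen. Every mean has length $O(n^{1-\theta})$ with high probability, for an absolute constant $\theta>0$, so the linear growth seen in experiments does not persist. Finally, a prescribed length $m\le n$ is asymptotically lossless if and only if $m/\sqrt n\to\infty$.

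## 1 Introduction

Dynamic time warping (dtw) compares time series after stretching their time axes. A *mean* of a sample $x^{(1)},\dots,x^{(k)}$ is a time series $z$, of any length, that minimizes the Fréchet function
$$F(z)=\frac1k\sum_{j=1}^k \operatorname{dtw}\big(z,x^{(j)}\big)^2 .$$
The minimum $F_*$ is the *Fréchet variation*. Heuristics such as barycenter averaging [12] fix a length $m$ in advance. At best they reach $F_m^*$, the minimum of $F$ over series of length $m$.

A mean always exists [10]. Brill et al. [3] compute one with $O(n^{2k+1}2^kk)$ arithmetic operations for inputs of length $n$. Bulteau et al. [6] showed that the problem is NP-hard and W[1]-hard with respect to $k$. Short approximate means have been studied both experimentally [9] and algorithmically [5]. To our knowledge, what is known about the cost and length of exact means of *random* series comes from experiments, chiefly those of [3] on random walks of length at most 100.

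**Our Contributions.** We consider $k\ge 2$ independent Gaussian random walks, with $k$ fixed and $n\to\infty$. No result relies on a complexity assumption.

- We prove that $F_*/n^{3/2}$ converges and identify the limit (Theorem 1). For $k=2$, the limit is a multiple of a continuous warping cost with *absolute* differences, although $F$ uses squared differences.
- We prove that every mean has length between order $\sqrt n$ and order $n^{1-\theta}$. For $m\le n$, the value $F_m^*$ has order $n^{3/2}+n^2/m$, and $F_m^*/F_*\to1$ in probability exactly when $m/\sqrt n\to\infty$ (Theorem 2).
- For $k=2$, we prove that the best and the worst average along a warping path both exceed $F_*$ by a factor of order $\sqrt n$ (Theorem 3).

The exponent $3/2$ has a simple explanation. Suppose two walks are currently at distance $d\sqrt n$. A mean element can represent $b$ consecutive points of one walk at cost about $b^2$, while touching a single point of the other at cost about $d^2n$. The best choice is $b\approx d\sqrt n$, and the resulting cost per point is of order $d\sqrt n$.

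The main work is to show that no series does better. In particular, we show that a mean rarely represents long stretches of two walks with the same element. It essentially interleaves compressed copies of the inputs.

## 2 Preliminaries

Time series are finite nonempty real sequences, and $[n]=\{1,\dots,n\}$. A *chain* is a set of points that is totally ordered coordinatewise. A *warping path* $p$ of order $m\times n$ leads from $(1,1)$ to $(m,n)$ with steps in $\{(1,0),(0,1),(1,1)\}$. Its cost is $C_p(z,x)=\sum_{(i,t)\in p}(z_i-x_t)^2$, and $\operatorname{dtw}(z,x)^2=\min_pC_p(z,x)$.

An *alignment* of $z=(z_1,\dots,z_m)$ with the sample consists of nonempty integer intervals $A_{ij}\subseteq[n]$, called *blocks*. For each $j$, the blocks $A_{1j},\dots,A_{mj}$ must cover $[n]$ and satisfy $\max A_{ij}\le\min A_{i+1,j}$. This is the same as choosing one warping path for each input. Hence $kF(z)$ is the minimum over all alignments of $\sum_ic_i$, where
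$$c_i=\sum_{j=1}^k\sum_{t\in A_{ij}}\big(x^{(j)}_t-z_i\big)^2 .$$

Throughout, $k\ge2$ is fixed, $B_1,\dots,B_k$ are independent standard Brownian motions, and
$$x^{(j)}_t=\sqrt n\,B_j(t/n)\qquad(t\in[n]).$$
For each $n$, these are independent random walks with standard normal steps, as in [3]. Almost sure (a.s.) statements refer to this coupling.

We write $Y_n=O_P(a_n)$ if $Y_n/a_n$ is bounded in probability, and $Y_n=o_P(a_n)$ if it tends to zero in probability. We write $Y_n=\Theta_P(a_n)$ if both $Y_n/a_n$ and $a_n/Y_n$ are bounded in probability. Constants may depend on $k$ unless they are called absolute.

Let $R=\max_j\max_{[0,1]}|B_j|$. Let $\omega(h)$ be the maximum of $|B_j(s)-B_j(t)|$ over all $j$ and all $s,t\in[0,1]$ with $|s-t|\le h$. We use three standard facts [11]:

- A.s., no $B_j$ is monotone on a nondegenerate interval.
- $\Pr(R<c)>0$ for every $c>0$.
- A.s., $\omega(h)=O(\sqrt{h\log(1/h)})$ as $h\to0$.

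The last fact implies that a.s., for all large $n$,
$$\big(x^{(j)}_s-x^{(j)}_t\big)^2\le|s-t|\log^2n\qquad\text{for all }j,s,t. \tag{1}$$

## 3 Empirical Findings in the Literature

Our theorems address three findings of Brill et al. [3]. Being asymptotic, they describe how the measured trends continue and do not contradict the measurements.

**Multiple Alignment.** For two series and a warping path $p$, let $\bar x_p$ be the series of the midpoints $(x^{(1)}_s+x^{(2)}_t)/2$ with $(s,t)\in p$. Brill et al. give two series of length four for which no $\bar x_p$ is a mean.

Large gaps are easy to obtain on contrived inputs. For $(0,\dots,0)$ and $(1,\dots,1)$, every $\bar x_p$ has $F\ge n/4$, whereas $(0,1)$ has $F=1$. Theorem 3 shows that a polynomial gap is the typical behavior on random walks. The errors reported in [3] for an optimal path $p$, converted to ratios, already fit the order $\sqrt n$:

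| $n$ | 20 | 40 | 60 | 80 | 100 |
|---|---|---|---|---|---|
| average of $F(\bar x_p)/F_*$ | 2.07 | 2.79 | 3.31 | 3.70 | 4.40 |
| divided by $\sqrt n$ | 0.46 | 0.44 | 0.43 | 0.41 | 0.44 |

**Length.** For $k=2$ and $n\le100$, a line of slope $0.58$ is fitted in [3] to the length of a mean. By Theorem 2, the length divided by $n$ tends to zero at a polynomial rate.

**Prescribed Length.** The initial decrease of $m\mapsto F_m^*$ is likened in [3] to exponential decay, and the loss from choosing $m=n$ is found to be usually small. Theorem 2 shows that the decay has order $n^2/m$, and it confirms the second observation.

## 4 Two Random Walks Rarely Match

In this section we show that only a polynomially small fraction of two independent walks can be matched monotonically with small error (Lemma 4).

Counting occupied intervals scale by scale is an idea used by Angel, Balka and Peres [1] for increasing subsequences of a single walk. Curves in the level sets of additive Brownian motion were studied by Dalang and Mountford [8]. We prove everything in the form that we need. Put
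$$X(s,t)=B_1(s)-B_2(t).$$

**Lemma 1.** *A.s., $X$ is nonconstant on every nonconstant continuous curve in $[0,1]^2$ with nondecreasing coordinates.*

*Proof.* Let $U,U'$ be disjoint closed intervals with rational endpoints, and likewise $V,V'$. A.s., for all such choices,
$$\max_UB_1-\max_{U'}B_1\ne\max_VB_2-\max_{V'}B_2. \tag{2}$$
Indeed, the two sides are independent. The left side has no atoms because, up to sign, it contains the increment over the gap between $U$ and $U'$ as an independent summand.

Suppose that $X=c$ on a curve as in the statement. Neither motion is constant on an interval, so the curve contains no horizontal or vertical segment. It is therefore the graph of an increasing homeomorphism $\varphi$ between nondegenerate intervals, and $B_1=B_2\circ\varphi+c$.

Being nowhere monotone, $B_1$ has two local maxima $s<s'$ in the interior of the domain of $\varphi$. Then $\varphi(s)<\varphi(s')$ are local maxima of $B_2$ with the same difference of values. Small rational intervals around these four points violate (2). ∎

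Let $1/h$ be an integer. An *$h$-cell* is an interval $((a-1)h,ah]$ with $a\in[1/h]$. An *$h$-box* is a product of two $h$-cells, called its *column* and its *row*. Boxes form a chain if their index pairs do.

The grid $[M]^2$ has at most $4^M$ maximal chains, each with fewer than $2M$ points. So it has at most $16^M$ chains.

**Definition 1.** An *$\varepsilon$-thread* in an $h$-box is a chain $q_1\le\dots\le q_v$ of points of the box such that, for all applicable $i$ and $i'$,
$$\|q_{i+1}-q_i\|_1\le\varepsilon h,\qquad\|q_v-q_1\|_1\ge h/8,\qquad|X(q_i)-X(q_{i'})|\le\varepsilon\sqrt h .$$
A set of $h$-boxes is *$\varepsilon$-threaded* if one can choose an $\varepsilon$-thread in each box so that the union of the threads is a chain.

Boxes that share a row or a column are dependent. Even so, an exponential bound holds.

**Lemma 2.** *There is an absolute constant $\varepsilon\in(0,1)$ such that, for every $h$, every fixed chain of $N$ $h$-boxes is $\varepsilon$-threaded with probability at most $2^{-50N}$.*

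*Proof.* By Brownian scaling, we may work with unit boxes and with motions on $[0,\infty)$. Let $\eta=2^{-100}$.

*One box.* The probability $\pi(\varepsilon)$ that a box contains an $\varepsilon$-thread does not depend on the box. Suppose a box contains a thread for every $\varepsilon>0$. Interpolate these threads linearly at constant speed. By the Arzelà–Ascoli theorem, a subsequence converges to a monotone curve of length at least $1/8$ on which $X$ is constant. Lemma 1 thus gives $\pi(\varepsilon)\to0$ as $\varepsilon\to0$.

*Stars.* A *star* is a set of boxes in one row or in one column. We claim that, for a suitable $\varepsilon$, every star of $u$ boxes is threaded with probability at most $\eta^u$. By symmetry, assume that the boxes share a row $J$.

Call a column *calm* if one of the following holds:

- $B_1$ has oscillation at most $4\rho$ on some subinterval of length $1/16$.
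- $B_1$ differs by more than $\rho$ at two points of the column at distance at most $\varepsilon_0$.

Choose first $\rho\in(0,1)$ and then $\varepsilon_0\in(0,\rho]$ so small that a column is calm with probability at most $(\eta/4)^3$.

Let $\varepsilon\le\varepsilon_0$ and $u\ge48$, and suppose the star is threaded. The vertical extents of its threads are nonoverlapping subintervals of $J$. At most $16\le u/3$ of them are longer than $1/16$, and the other threads have horizontal extent at least $1/16$. If such a thread lies in a column that is not calm, then $B_1$ differs by more than $2\rho$ at two of its points. At these points $B_2$ differs by more than $\rho$.

Hence at least $u/3$ columns are calm, or $J$ contains at least $u/3$ nonoverlapping intervals over which $B_2$ changes by more than $\rho$. The first event has probability at most $2^u(\eta/4)^u=(\eta/2)^u$.

For the second event, let $\tau_0=\inf J$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $B_2$ is at distance $\rho/2$ from $B_2(\tau_i)$. Each of the intervals has some $\tau_i$ with $i\ge1$ in its interior, so $\tau_{\lceil u/3\rceil}-\tau_0\le1$. The differences $\tau_{i+1}-\tau_i$ are positive and i.i.d. Choose $\lambda>0$ with $\mathbb E e^{-\lambda(\tau_1-\tau_0)}\le(\eta/2)^3$. By Markov's inequality, the second event has probability at most $e^\lambda(\eta/2)^u$.

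The sum of the two bounds is at most $\eta^u$ for all $u\ge u_0$, where $u_0\ge48$ does not depend on $\varepsilon$. Choosing $\varepsilon\le\varepsilon_0$ with $\pi(\varepsilon)\le\eta^{u_0}$ covers the smaller stars and proves the claim.

*Chains.* View columns and rows as vertices and the $N$ boxes as edges. In increasing order, each box uses a new column or a new row, so this graph is a forest. Root its trees, and classify the edges by the parity of the depth of the endpoint closer to the root. Each class is a union of vertex-disjoint stars, and one class has at least $N/2$ edges.

Whether a star is threaded depends only on the increments of $B_1$ in its columns and of $B_2$ in its rows. So these events are independent within a class, which gives the bound $\eta^{N/2}$. ∎

Fix this $\varepsilon$ and put $K=\max\{32,\lceil4/\varepsilon^2\rceil\}$. Define the absolute constant $\theta\in(0,1/6)$ by
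$$K-1=K^{1-6\theta}.$$
Cells and boxes of side $K^{-\ell}$ have *level* $\ell$. For a chain $S\subseteq(0,1]^2$, let $\nu_\ell(S)$ be the number of columns plus the number of rows of level $\ell$ that $S$ meets. Note that $S$ meets at most $\nu_\ell(S)$ boxes of level $\ell$.

**Lemma 3.** *A.s., there is a finite $G$ with the following property. For every integer $L\ge0$, every chain $S\subseteq(0,1]^2$ on which $|X|\le K^{-L/2}$ satisfies $\nu_L(S)\le G(K-1)^L$.*

*Proof.* Fix a number $g\ge2$, and suppose that $S$ and $L$ violate the bound with $G=g$. Let $\ell+1\le L$ be the first level with $\nu_{\ell+1}(S)>g(K-1)^{\ell+1}$. Since $\nu_0(S)\le2$, we have $\ell\ge0$. Put $N=g(K-1)^\ell$ and $h=K^{-\ell}$. We call level $\ell$ *coarse* and level $\ell+1$ *fine*.

The chain $S$ meets at most $N$ coarse boxes. Within the coarse rows and columns that it meets, it misses only $K\nu_\ell(S)-\nu_{\ell+1}(S)<N$ fine rows and columns.

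List the fine boxes met by $S$ in increasing order. Cut the list whenever the coarse box changes. Also cut it within a coarse box whenever an index jumps by at least two. Each cut of the second kind skips one of the missed rows or columns, and different cuts skip different ones. We obtain at most $2N$ *runs*.

Call a run *long* if it meets at least $K/4$ fine rows and columns in total. The other runs account for at most $KN/2$ of the more than $(K-1)N$ fine rows and columns met by $S$. A coarse box meets $2K$ fine rows and columns. Hence at least $(K/2-1)N/(2K)\ge N/5$ coarse boxes contain a long run.

Pick one point of $S$ in each fine box of a long run. These points form an $\varepsilon$-thread:

- Successive points are at distance at most $4h/K\le\varepsilon h$.
- The first and last points are at distance at least $(K/4-4)h/K\ge h/8$.
- The values of $X$ differ by at most $2K^{-L/2}\le2\sqrt{h/K}\le\varepsilon\sqrt h$.

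So the coarse boxes met by $S$ include a threaded set of size at least $N/5$.

We now count the candidates for this set. For $i\le\ell$, the chain $S$ meets at most $g(K-1)^i$ boxes of level $i$. The boxes that it meets at level $i+1$ are specified by one chain in $[K]^2$ for each of them. Since $\sum_{i<\ell}g(K-1)^i\le N/(K-2)$, there are at most $16^{KN/(K-2)}\le2^{8N}$ possible sets of coarse boxes. Each has at most $2^N$ subsets.

By Lemma 2, some candidate is threaded with probability at most $2^{9N}2^{-10N}=2^{-N}$. Thus the choice $G=g$ fails with probability at most $\sum_{\ell\ge0}2^{-g(K-1)^\ell}$. This tends to zero as $g\to\infty$. ∎

**Lemma 4.** *A.s., the following holds for all large $n$ and all $j\ne r$. If a chain $S\subseteq[n]^2$ satisfies*
$$\sum_{(s,t)\in S}\big(x^{(j)}_s-x^{(r)}_t\big)^2\le n^{8/5},$$
*then $|S|\le n^{1-\theta}$.*

*Proof.* It suffices to treat $j=1$ and $r=2$. Choose $L$ with $K^L\le n^{1/5}<K^{L+1}$. At most $n^{4/5}$ terms of the sum exceed $nK^{-L}$. Lemma 3 applies to the remaining points, scaled by $1/n$.

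A cell of level $L$ contains at most $2nK^{-L}$ multiples of $1/n$. The size of a chain is at most the number of its distinct first coordinates plus the number of its distinct second coordinates. Therefore
$$|S|\le n^{4/5}+2GnK^{-6\theta L}\le n^{4/5}+2GKn^{1-6\theta/5},$$
which is at most $n^{1-\theta}$ for large $n$. ∎

## 5 A Limit Law for the Fréchet Variation

For $t\in[0,1]^k$, let
$$D_j(t)=\Big(\sum_{r\ne j}\big(B_j(t_j)-B_r(t_r)\big)^2\Big)^{1/2}\le2\sqrt k\,R .$$
Let $\Gamma$ be the set of continuous curves from $(0,\dots,0)$ to $(1,\dots,1)$ with nondecreasing coordinates, and define
$$\Lambda=\inf_{\gamma\in\Gamma}\ \sum_{j=1}^k\int D_j(\gamma)\,d\gamma_j .$$
For $k=2$, this is $\inf_\gamma\int|B_1(\gamma_1)-B_2(\gamma_2)|\,(d\gamma_1+d\gamma_2)$. It is a continuous dtw cost of the kind studied in [4], with time in place of arc length.

**Theorem 1.** *There is an absolute constant $\kappa\in(0,\sqrt{2/3}\,]$ such that, for every fixed number $k\ge2$ of independent Gaussian random walks, coupled as in Section 2,*
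$$\frac{F_*}{n^{3/2}}\longrightarrow\frac{\kappa\Lambda}{k}\qquad\text{in probability.}$$
*Moreover, $0<\Lambda<\infty$ a.s.*

We first treat a single walk, then construct good series, and finally show that no mean is substantially better.

### 5.1 Segmenting One Walk

For an interval $A\subseteq[n]$, let $\mu_j(A)$ be the average of $x^{(j)}$ over $A$, and let $V_j(A)=\sum_{t\in A}(x^{(j)}_t-\mu_j(A))^2$. The function $V_j$ is monotone under inclusion, and splitting an interval does not increase the sum of its values. Define
$$P_j(I,\lambda)=\min\sum_A\big(V_j(A)+\lambda\big),$$
where the minimum is over partitions of the interval $I$ into intervals $A$. For a fixed integer $M\ge1$ and $a\in[M]$, let $I_a$ be the set of $t\in[n]$ such that $t/n$ lies in the $a$-th $(1/M)$-cell.

The order of magnitude in the next lemma is known from free-knot spline approximation of Brownian motion [7]. We need an exact constant for the penalized problem.

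**Lemma 5.** *There is an absolute constant $\kappa\in(0,\sqrt{2/3}\,]$ such that, for all fixed $M,j,a$ and $d_0>0$,*
$$\sup_{0\le d\le d_0}\big|n^{-3/2}P_j(I_a,d^2n)-\kappa d/M\big|=o_P(1).$$

*Proof.* For a function $w$ on a real interval $J$, let $\Pi(w,J,\lambda)$ be the infimum over step functions $f$ of $\int_J(w-f)^2$ plus $\lambda$ times the number of pieces of $f$. For a standard Brownian motion $W$, let $Z_T=\Pi(W,(0,T],1)$. This is nondecreasing in $T$. Using a single piece gives $\mathbb EZ_T\le1+T^2/6$.

If $(0,qS]$ is cut into intervals $J_1,\dots,J_q$ of length $S$, then
$$\sum_i\Pi(W,J_i,1)-q\le Z_{qS}\le\sum_i\Pi(W,J_i,1).$$
The summands are independent copies of $Z_S$. By the strong law of large numbers, all limit points of $Z_T/T$ lie a.s. between $(\mathbb EZ_S-1)/S$ and $\mathbb EZ_S/S$. Since $S$ is arbitrary, $Z_T/T$ converges a.s. to a constant $\kappa$. Taking $S=\sqrt6$ gives $\kappa\le\sqrt{2/3}$.

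On each open unit interval, a step function is constant or has a breakpoint. Hence
$$Z_T\ge\sum_{i=1}^{\lfloor T\rfloor}\min\Big\{1,\ \inf_c\int_{i-1}^i(W-c)^2\Big\}.$$
The summands are positive and i.i.d., so $\kappa>0$.

Now fix $d>0$. Put $\lambda=d^2n$, $W(u)=\sqrt nB_j(u/n)$ and $J=(\min I_a-1,\max I_a]$. By scaling, $\Pi(W,J,\lambda)$ has the law of $\lambda Z_{|J|/\sqrt\lambda}$. As $|J|=n/M+O(1)$, it equals $n^{3/2}(\kappa d/M+o_P(1))$.

Let $\widehat W(u)=W(\lceil u\rceil)$. Then $P_j(I_a,\lambda)=\Pi(\widehat W,J,\lambda)$. Indeed, on each interval $(t-1,t]$ we can replace a step function by the best value that it takes there, which increases neither the error nor the number of pieces. The triangle inequality gives
$$\big|\Pi(\widehat W,J,\lambda)^{1/2}-\Pi(W,J,\lambda)^{1/2}\big|\le\|\widehat W-W\|_{L^2(J)}=O_P(\sqrt n).$$
This proves convergence for each $d>0$, and the case $d=0$ is trivial. Uniformity follows because $P_j(I_a,d^2n)$ is monotone in $d$ and the limit is continuous. ∎

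By uniformity, Lemma 5 also applies to random values of $d$ that are bounded in probability. The next lemma shows that leaving a few indices uncovered saves little.

**Lemma 6.** *Fix $\delta\in(0,1)$ and assume (1). If intervals $A_1,\dots,A_q\subseteq I$ cover all but at most $n^{1-\delta}$ indices of an interval $I\subseteq[n]$, then for all $\lambda\ge0$,*
$$P_j(I,\lambda)\le\sum_{i=1}^q\big(V_j(A_i)+\lambda\big)+n^{3/2-\delta/2}\log^2n+3\lambda n^{1/2-\delta/2}.$$

*Proof.* By shrinking or discarding intervals, we may assume that the $A_i$ are disjoint. Cut $I$ into at most $3n^{1/2-\delta/2}$ intervals of size at most $n^{1/2+\delta/2}$. Cut it also just before each $A_i$, which adds at most $q$ parts. Every part now meets at most one $A_i$.

Approximate each part by the average over its covered indices, or by one of its own values if it has none. The covered indices contribute at most $\sum_iV_j(A_i)$. By (1), each uncovered index contributes at most $n^{1/2+\delta/2}\log^2n$. ∎

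### 5.2 Interleavings

Fix $M$ and put $\sigma=2\sqrt k\,\omega(1/M)>0$. By the triangle inequality,
$$\|t-t'\|_\infty\le1/M\quad\Longrightarrow\quad|D_j(t)-D_j(t')|\le\sigma. \tag{3}$$
A *staircase* is a curve in $\Gamma$ made of $kM$ axis-parallel steps. Step $(j,a)$ moves coordinate $j$ from $(a-1)/M$ to $a/M$.

**Definition 2.** A *schedule* is a family of points $t^{j,a}\in[0,1]^k$, for $j\in[k]$ and $a\in[M]$, that form a chain and satisfy $(a-1)/M<t^{j,a}_j\le a/M$. Its *value* is $\frac1M\sum_{j,a}D_j(t^{j,a})$.

Sort the pairs $(j,a)$ of a schedule by their points, breaking ties arbitrarily. For each $j$, they appear in increasing order of $a$. The sorted list therefore defines a staircase.

**Lemma 7.** *A.s., the following statements hold.*

1. *During step $(j,a)$, the staircase of a schedule stays within $\ell_\infty$-distance $1/M$ of $t^{j,a}$.*
2. *Every schedule has value at least $\Lambda-k\sigma$.*
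3. *Some schedule has value at most $\Lambda+\sigma$.*
4. *$0<\Lambda\le2k^{3/2}R$.*

*Proof.* (1) The claim is clear for coordinate $j$. Let coordinate $r\ne j$ equal $b/M$ during the step. If $b\ge1$, then $t^{j,a}_r\ge t^{r,b}_r>(b-1)/M$. If $b<M$, then $t^{j,a}_r\le t^{r,b+1}_r\le(b+1)/M$. In the remaining cases, the respective bound is trivial.

(2) By part 1 and (3), the integral cost of the staircase exceeds the value of the schedule by at most $k\sigma$.

(3) Take $\gamma\in\Gamma$ of cost at most $\Lambda+\sigma$. The times at which $\gamma_j$ lies in the $a$-th cell have $d\gamma_j$-measure $1/M$. Choose such a time at which $D_j(\gamma)$ is at most its average over these times, and let $t^{j,a}$ be the corresponding point of $\gamma$.

(4) The upper bound follows from $D_j\le2\sqrt kR$. Since $D_1(t),D_2(t)\ge|X(t_1,t_2)|$, it suffices to prove positivity for $k=2$. Parametrized by $\ell_1$-length on $[0,2]$, the curves in $\Gamma$ form a compact set. So the infimum of $\int_0^2|X(\gamma(u))|\,du$ is attained, and it is positive by Lemma 1. ∎

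Let $n\ge M$. An *interleaving* is a time series built from a staircase and, for each step $(j,a)$, a partition of $I_a$ into intervals. List the parts in the order of the steps, and from left to right within a step. A part $A$ of step $(j,a)$ contributes the element $\mu_j(A)$.

We align this element with $A$ in series $j$. In each series $r\ne j$, we align it with the single index $s_r=\max\{1,\lfloor bn/M\rfloor\}$, where $b/M$ is coordinate $r$ of the step. This is a valid alignment, and the element costs
$$V_j(A)+\sum_{r\ne j}\big(\mu_j(A)-x^{(r)}_{s_r}\big)^2\le V_j(A)+4kR^2n. \tag{4}$$
The *cost* of the interleaving is the sum of these element costs. It is at least $k$ times its $F$-value.

**Lemma 8.** *For fixed $M$, there is an interleaving of length $O_P(\sqrt n)$ and cost at most $n^{3/2}\big(\kappa(\Lambda+3k\sigma)+o_P(1)\big)$.*

*Proof.* Take the staircase of a schedule of value at most $\Lambda+\sigma$, and put $d_{j,a}=D_j(t^{j,a})+2\sigma$. For step $(j,a)$, use a partition that attains $P_j(I_a,d_{j,a}^2n)$.

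By convexity, the sum over $r$ in (4) is at most the same sum with $\mu_j(A)$ replaced by $x^{(j)}_s$, for some $s\in A$. The latter sum is $nD_j(t)^2$ for a point $t$ within $\ell_\infty$-distance $1/n$ of the step. By Lemma 7(1) and two applications of (3), it is at most $d_{j,a}^2n$.

The cost is thus at most $\sum_{j,a}P_j(I_a,d_{j,a}^2n)$, and Lemma 5 gives the stated bound. Every part contributes at least $4\sigma^2n$ to this sum, so there are $O_P(\sqrt n)$ parts. ∎

### 5.3 The Structure of a Mean

The proof of the next lemma starts by deleting a redundant element, an argument taken from [10, 3].

**Lemma 9.** *A.s., for all large $n$, every mean $z=(z_1,\dots,z_m)$ and every optimal alignment of it satisfy*
$$m\le kn^{1-\theta}\qquad\text{and}\qquad\sum_{i=1}^m\min\{|A_{ij}|,|A_{ir}|\}\le(k+1)n^{1-\theta}\quad\text{for all }j\ne r.$$

*Proof.* Consider an interleaving with $M=1$ that cuts each series into at most $\lceil\sqrt n\rceil$ parts of size at most $\lceil\sqrt n\rceil$. By (1) and (4), its cost is a.s. $O(n^{3/2}\log^2n)$. Hence, for large $n$,
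$$2\sum_ic_i=2kF_*\le n^{8/5}.$$

A.s., no value occurs in two different series, so every $c_i$ is positive. Each $z_i$ must have a *private* index in some series, that is, an index aligned with no other element. Otherwise, deleting $z_i$ and its blocks would leave a cheaper alignment.

Fix $j\ne r$. For each $z_i$ that has a private index in series $j$, choose one such index $s$ and pair it with $t=\min A_{ir}$. These pairs are distinct and form a chain, and $(x^{(j)}_s-x^{(r)}_t)^2\le2c_i$. By Lemma 4, there are at most $n^{1-\theta}$ of them. Summing over $j$ gives the bound on $m$.

Next, let $b_i=\min\{|A_{ij}|,|A_{ir}|\}$. Pair the first $b_i-1$ indices of $A_{ij}$, in order, with the first $b_i-1$ indices of $A_{ir}$. Over all $i$, these pairs are distinct and form a chain. Their squared differences sum to at most $2\sum_ic_i$. Lemma 4 gives $\sum_i(b_i-1)\le n^{1-\theta}$, and adding $m$ proves the second bound. ∎

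*Proof of Theorem 1.* Fix $M$. We show that
$$kF_*\ge n^{3/2}\big(\kappa(\Lambda-2k\sigma)-o_P(1)\big). \tag{5}$$
Since $\sigma\to0$ a.s. as $M\to\infty$, the theorem then follows from Lemma 8 and Lemma 7(4).

*Main blocks.* Let $n$ be large, take a mean $z$ with an optimal alignment, and put $H=n^{\theta/2}$. For each $i$, select one largest block among $A_{i1},\dots,A_{ik}$. Call it *main* if it has at least $H$ indices.

By Lemma 9, the unselected blocks of a series have total size at most $k^2n^{1-\theta}$. Its blocks with fewer than $H$ indices have total size at most $kn^{1-\theta/2}$. So, in each series, the main blocks cover all but at most $n^{1-\theta/3}$ indices. In particular, they meet every $I_a$.

*A schedule.* For a main block $A_{ij}$ and $s\in A_{ij}$, let $t(i,s)$ be the point whose coordinate $j$ is $s/n$ and whose coordinate $r$ is $(\min A_{ir})/n$ for $r\ne j$. These points form a chain, because blocks are ordered and each $i$ has at most one main block.

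Let $t^{j,a}$ minimize $D_j$ among the points $t(i,s)$ with $A_{ij}$ main and $s\in A_{ij}\cap I_a$. This defines a schedule. Put
$$d_{j,a}=(1+k/H)^{-1/2}\max\{0,\,D_j(t^{j,a})-\sigma\}.$$

*The cost of one element.* Let $A=A_{ij}$ be a main block contained in $I_a$. Write $\mu=\mu_j(A)$ and $y_r=x^{(r)}_{\min A_{ir}}$. Then
$$c_i-V_j(A)\ge H(z_i-\mu)^2+\sum_{r\ne j}(z_i-y_r)^2 .$$
For any $s\in A$, we have $|x^{(j)}_s-\mu|\le\sqrt n\,\omega(1/M)$. The triangle and Cauchy–Schwarz inequalities give
$$\begin{aligned}\sqrt n\,D_j(t(i,s))&\le\sqrt k\,|x^{(j)}_s-\mu|+\sqrt k\,|\mu-z_i|+\Big(\sum_{r\ne j}(z_i-y_r)^2\Big)^{1/2}\\&\le\sqrt n\,\sigma+(1+k/H)^{1/2}\big(c_i-V_j(A)\big)^{1/2}.\end{aligned}$$
By the choice of $t^{j,a}$, it follows that $c_i\ge V_j(A)+d_{j,a}^2n$.

*Summation.* Split each remaining main block $A_{ij}$ at the boundaries between the intervals $I_a$. Then $c_i$ is at least the sum of $V_j$ over the pieces. Each pair $(j,a)$ receives at most two such pieces, so their missing penalties $d_{j,a}^2n$ total $O_P(n)$.

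Apply Lemma 6 with $\delta=\theta/3$ to each pair $(j,a)$, and then Lemma 5. This yields
$$kF_*\ge\sum_{j,a}P_j(I_a,d_{j,a}^2n)-o_P(n^{3/2})=n^{3/2}\Big(\frac\kappa M\sum_{j,a}d_{j,a}-o_P(1)\Big).$$
By Lemma 7(2), we have $\frac1M\sum_{j,a}d_{j,a}\ge\Lambda-2k\sigma-o_P(1)$. This proves (5). ∎

The proof also shows that near-optimal series for this benchmark can be found in time whose exponent does not depend on $k$.

**Corollary 1.** *Fix $k\ge2$ and $\alpha\in(0,1)$. There is a deterministic algorithm with $O(n^2)$ arithmetic operations whose output $z$ on $k$ independent Gaussian random walks satisfies $\Pr\big(F(z)\le(1+\alpha)F_*\big)\ge1-\alpha$ for all large $n$.*

*Proof.* Choose $M$ with $\Pr(3k\sigma/\Lambda>\alpha/2)\le\alpha/2$. By Theorem 1 and Lemma 8, it suffices to find an interleaving of minimum cost.

The cost of a part depends only on the part and on the grid edge traversed by its step. With prefix sums, it takes $O(k)$ operations to evaluate. For each of the at most $k(M+1)^k$ grid edges, Bellman's segmentation recursion [2] finds the best partition with $O(n^2)$ operations. A shortest monotone path in the grid then gives the best staircase. ∎

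## 6 The Length of a Mean

We now determine how far the length of a series can be reduced without increasing its cost.

**Theorem 2.** *For a fixed number $k\ge2$ of independent Gaussian random walks, coupled as in Section 2, the following statements hold.*

1. *A.s., for all large $n$, every mean has length at most $kn^{1-\theta}$, where $\theta>0$ is absolute. The shortest mean has length at least $\big(\kappa k/(4\Lambda)-o_P(1)\big)\sqrt n$.*
2. *For every sequence $m=m(n)\in[n]$, we have $F_m^*=\Theta_P(n^{3/2}+n^2/m)$.*
3. *For every such sequence, $F_m^*/F_*\to1$ in probability if and only if $m/\sqrt n\to\infty$.*

*Proof.* We begin with two inequalities. Let $z$ have length $m$, and fix an optimal alignment. Assigning each index of $x^{(j)}$ to the first element aligned with it partitions $[n]$ into at most $m$ intervals. Hence $\operatorname{dtw}(z,x^{(j)})^2\ge P_j([n],d^2n)-md^2n$. By Lemma 5,
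$$F(z)\ge n^{3/2}\big(\kappa d-o_P(1)\big)-md^2n, \tag{6}$$
uniformly in $z$ and in bounded $d\ge0$.

Next, we can prepend a zero to any series and align it with the first index of each input. This increases $F$ by at most $\frac1k\sum_j(x^{(j)}_1)^2=O_P(1)$. Therefore, uniformly over $m'\le m\le n$,
$$F_m^*\le F_{m'}^*+O_P(n). \tag{7}$$

*Part 1.* The upper bound is contained in Lemma 9. For the lower bound, apply (6) to a shortest mean with $d=2\Lambda/k$, and use Theorem 1.

*Part 2, upper bound.* If $m<k$, then the all-zero series gives $F_m^*\le R^2n^2$. Otherwise, let $q=\min\{\lfloor m/k\rfloor,\lfloor\sqrt n\rfloor\}$. Take an interleaving with $M=1$ that cuts each series into $q$ parts of size at most $2n/q$. It has length $kq\le m$. Since $\mathbb EV_j(A)=(|A|^2-1)/6$, its cost is $O_P(n^2/q+qn)$ by (4). Now apply (7).

*Part 2, lower bound.* For $m>\sqrt n$, use $F_m^*\ge F_*$ and Theorem 1. For $m\le\sqrt n$, we count intervals as in [7]. Fix $2m$ disjoint intervals of size $b=\lfloor n/(2m)\rfloor$. For any series of length $m$, at least $m$ of them lie within a single part of the above partition of $x^{(1)}$.

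For an interval $A$ of size $b\to\infty$, the variable $V_1(A)/b^2$ converges in law to $\int_0^1(B_1-\int_0^1B_1)^2$, which is a.s. positive. Given $\delta>0$, choose $c>0$ such that $\Pr(V_1(A)\le cb^2)\le\delta/4$ for all large $b$. By Markov's inequality, with probability at least $1-\delta$, at most $m/2$ of the fixed intervals have $V_1\le cb^2$. In that case,
$$kF_m^*\ge\frac m2\,cb^2\ge\frac{cn^2}{32m}.$$

*Part 3.* Suppose that $m/\sqrt n\to\infty$. For each $M$, the interleaving of Lemma 8 has length at most $m$ with probability tending to one. By (7),
$$kF_m^*\le n^{3/2}\big(\kappa(\Lambda+3k\sigma)+o_P(1)\big).$$
Letting $M\to\infty$ and using Theorem 1 gives $F_m^*/F_*\to1$.

Conversely, suppose that $m\le\alpha\sqrt n$ along a subsequence, for some constant $\alpha$. Along it, (6) with $d=\kappa/(2\alpha)$ gives $F_m^*\ge n^{3/2}(\kappa^2/(4\alpha)-o_P(1))$. Since $\Lambda\le2k^{3/2}R$, the event $\kappa\Lambda/k<\kappa^2/(8\alpha)$ has positive probability. Hence $\Pr(F_m^*/F_*\ge3/2)$ is eventually bounded away from zero along the subsequence. ∎

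## 7 A Tight Lower Bound for Multiple Alignment

In this section, $k=2$. The warping path $p$ may depend on both walks in any way. Also, $F(\bar x_p)$ is evaluated with optimal alignments, which need not resemble $p$.

**Theorem 3.** *For two independent Gaussian random walks, coupled as in Section 2, there is a.s. a random $\delta>0$ such that, for all large $n$ and all warping paths $p$ of order $n\times n$,*
$$\delta n^2\le F(\bar x_p)\le8R^2n^2 .$$
*Consequently, both $\min_pF(\bar x_p)/F_*$ and $\max_pF(\bar x_p)/F_*$ are $\Theta_P(\sqrt n)$.*

The proof uses Section 4 twice. By Lemma 3, a series that is close to both walks must be nearly constant on long stretches. By Lemma 2, applied to the sum of the walks, no average has this property.

*Proof.* The series $\bar x_p$ has length less than $2n$, and its elements have absolute value at most $R\sqrt n$. It can be warped to either input with at most $2n$ pairs. This gives the upper bound.

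*Choice of scales.* Let $Y(s,t)=B_1(s)+B_2(t)$. Since $-B_2$ is a Brownian motion, Lemma 2 also holds with $Y$ in place of $X$. For $M=K^\ell$, the probability that some chain of at least $M/2$ boxes of level $\ell$ is $\varepsilon$-threaded for $Y$ is at most $16^M2^{-25M}$. By the Borel–Cantelli lemma, a.s. no such chain exists once $\ell$ is large.

Let $G$ be as in Lemma 3. Choose $L$ so large that, with $\ell=\lceil(1-3\theta)L\rceil$ and $h=K^{-\ell}$, the following hold:

- **(a)** No chain of at least $1/(2h)$ $h$-boxes is $\varepsilon$-threaded for $Y$.
- **(b)** $G(K-1)^L\le1/h$.
- **(c)** $2\big(K^{-L/2}+\omega(K^{-L})\big)\le\varepsilon\sqrt h$.

Conditions (b) and (c) can be met because $K-1=K^{1-6\theta}$ and $\omega(K^{-L})=O(\sqrt L\,K^{-L/2})$. Put $\delta=\varepsilon hK^{-L}/200$. These choices depend on the Brownian motions, but not on $n$ or $p$.

*Good elements.* Let $n$ be large, and suppose that $z=\bar x_p$ satisfies $F(z)<\delta n^2$. Write $p=(p_1,p_2,\dots)$, so that $z_i=\frac12\sqrt n\,Y(p_i/n)$. Take an optimal alignment of $z$, and let $s_i=\min A_{i1}$ and $t_i=\min A_{i2}$.

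Call $i$ *good* if $c_i\le nK^{-L}/4$, and *bad* otherwise. Since $\sum_ic_i<2\delta n^2$, the number $\beta$ of bad indices satisfies
$$\beta\le8\delta K^Ln=\varepsilon hn/25 .$$

For good $i$, both $x^{(1)}_{s_i}$ and $x^{(2)}_{t_i}$ are within $\frac12\sqrt{nK^{-L}}$ of $z_i$. So the points $(s_i/n,t_i/n)$ with $i$ good form a chain on which $|X|\le K^{-L/2}$. By Lemma 3 and (b), their first coordinates lie in at most $1/h$ cells of level $L$.

*Groups.* Put two good indices in the same *group* if their points $p_i/n$ lie in the same $h$-box and their numbers $s_i/n$ lie in the same cell of level $L$. Both labels are monotone in $i$, and $p/n$ meets at most $2/h$ boxes. Hence there are at most $3/h$ groups, and only bad indices lie between successive members of a group.

The points $p_i/n$ of successive members of a group are therefore at $\ell_1$-distance at most $2(\beta+1)/n\le\varepsilon h$. For any two members $i,i'$ of a group, (c) gives
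$$|Y(p_i/n)-Y(p_{i'}/n)|=\frac2{\sqrt n}|z_i-z_{i'}|\le2\big(K^{-L/2}+\omega(K^{-L})\big)\le\varepsilon\sqrt h .$$
Define the *span* of a group as the $\ell_1$-distance between its first and last points $p_i/n$. We have shown that a group of span at least $h/8$ is an $\varepsilon$-thread for $Y$.

*Counting threads.* The path $p/n$ has $\ell_1$-length $2-2/n$, and each of its steps has length at most $2/n$. A step that does not lie between the first and last members of some group starts at a bad index or at the last member of a group. Thus, for large $n$, the spans sum to at least
$$2-\frac{2(1+\beta+3/h)}n\ge\frac{15}8 .$$
Groups of span less than $h/8$ contribute at most $3/8$. The groups within one box contribute at most $2h$. Hence at least $3/(4h)$ boxes contain a thread. All these threads lie on the chain $p/n$, which contradicts (a).

The statement about the ratios follows from Theorem 1. ∎

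Using an input walk as the representative loses a factor of the same order. Indeed, $F(\bar x_p)\le C_p(x^{(1)},x^{(2)})/4$ for every $p$. So a.s., for large $n$,
$$2\delta n^2\le\tfrac12\operatorname{dtw}\big(x^{(1)},x^{(2)}\big)^2=F(x^{(1)})=F(x^{(2)})\le2R^2n^2 .$$

## 8 Conclusion

For a fixed number of Gaussian random walks, we determined the limit of the Fréchet variation and the order of the best cost at every length up to $n$. For two walks, we also determined the order of the loss incurred by averaging along a warping path. On this benchmark, compressing the inputs separately and interleaving the results is asymptotically optimal.

Several questions remain open.

- The growth rate of the length of an exact mean is not settled. Our upper bound uses a compactness argument and gives no useful numerical value of $\theta$.
- We do not know the value of $\kappa$, or the order of $F_*$ when $k$ grows with $n$.
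- Theorem 3 is proved only for two walks. With more walks, a multiple alignment has more freedom to keep the average nearly constant.
- By Theorem 2, fixing the length to $n$ loses nothing asymptotically. Do local methods such as barycenter averaging, run at this length, stay within a constant factor of $F_*$?
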